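# HIGH-PROBABILITY GAUSSIAN ACQUISITION UNDER A SHARED BOUNDED BIAS: A SHARP LABEL CEILING AND EXPONENTIALLY NARROW WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under squared error, cheap observations with a shared bounded bias can be worth only a bounded number of trusted labels. We determine how far this conclusion extends to the probability of missing the target by at least $\varepsilon$. We assume finitely many Gaussian observation types with known information matrices, continuous allocations, and a scalar bias in a known interval. In the bounded-spending and critical regimes of the squared-error theory, we identify an explicit tolerance threshold $H$. For every budget and every $\varepsilon\le H$, no acquisition policy, even a sequential one, saves more than $\pi^2/H^2$ labels. Neither the constant $\pi^2$ nor the threshold can be improved, and above $H$ the saving is linear in the budget $B$. For fixed designs and any vanishing tolerance, the optimal saving converges to the squared-error constant. At a fixed tolerance on the boundary of the bounded-spending regime, auxiliary data asymptotically multiply the failure probability by $\cos\{\pi/(N+1)\}$ for an explicit integer $N$. On that boundary, a small relative price increase $\eta$ makes optimal auxiliary spending of order $\min\{B,\log(1/\eta)\}$.

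## 1 INTRODUCTION

An analyst estimating a mean can often buy predictions much more cheaply than trusted labels. The predictions share a bias that averaging does not remove, but a known bound on that bias gives them some value. A natural unit for this value is the number of trusted labels they replace.

Anonymous (2026) determines this number under squared error, using two information rates $\Gamma_\infty\le\Gamma_0$. Auxiliary data replace no labels if $\Gamma_0\le1$, and linearly many if $\Gamma_\infty>1$. When $\Gamma_\infty<1<\Gamma_0$, the optimal risk is $1/\{B+C_*+o(1)\}$. At $\Gamma_\infty=1<\Gamma_0$ the constant is $\pi^2/H_c^2$, and the risk changes over a window of width $1/B$. None of the regime boundaries depends on the size of the bias bound.

Confidence statements depend on tail probabilities, which these results do not determine. Classical two-point bounds and affine estimators locate the minimax probability of an $\varepsilon$-error within a factor of two (Donoho, 1994). That factor corresponds to about $\varepsilon^{-2}$ labels, which is comparable to the entire budget at conventional confidence levels. Could the bounded saving therefore be an artifact of squared error?

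We answer this question with a finite-sample lower bound and constructions that match it in the limit. In the Gaussian model of Section 2, our main contributions are:

- **A sharp ceiling.** If $\Gamma_\infty\le1<\Gamma_0$, no sequential policy saves more than $\pi^2/H^2$ labels at any budget or any tolerance $\varepsilon\le H$. Above $H$, the saving is linear in the budget.
- **The range of the squared-error theory.** For fixed designs in these regimes, the constants $C_*$ and $\pi^2/H_c^2$ remain exact whenever the tolerance tends to zero, at any rate. At a fixed tolerance, the regimes are governed by a rate between $\Gamma_\infty$ and $\Gamma_0$ that does depend on the bias bound. We find the optimal failure probability up to a factor $1+o(1)$ in each regime.
- **An exponentially narrow window.** At a fixed tolerance on the new critical boundary, a price increase of order $1/B$ lowers auxiliary spending to order $\log B$. A positive budget share survives only exponentially small increases.

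## 2 Observation model and failure probability

### 2.1 Observation types and designs

We use the model of Anonymous (2026). The target is $\theta\in\mathbb R$ and the bias is $\delta\in[-h,h]$, with $0<h<\infty$. One trusted type and $m$ auxiliary types have known information per unit cost
$$A_0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A_j=\begin{bmatrix}p_j&q_j\\q_j&r_j\end{bmatrix}\succeq0,\quad r_j>0.$$
Spending $y\ge0$ on type $j$ returns an independent score with law $\mathcal N(yA_j(\theta,\delta)^\top,yA_j)$.

A *design* is a vector $y\in\mathbb R^m_+$ of auxiliary expenditures with total $S=\sum_jy_j\le B$. The remainder buys trusted labels. The total score is sufficient, and its information is
$$M_B(y)=(B-S)A_0+\sum_jy_jA_j=\begin{bmatrix}B+E(y)&Q(y)\\Q(y)&R(y)\end{bmatrix}.$$
A *sequential policy* makes finitely many purchases of total cost at most $B$. Each may depend on earlier data and on independent randomization.

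The minimax failure probabilities are
$$f_\varepsilon(M)=\inf_{\widehat\theta}\sup_{\theta,\,|\delta|\le h}\mathbb P(|\widehat\theta-\theta|\ge\varepsilon),\qquad f^*_B(\varepsilon)=\min_y f_\varepsilon(M_B(y)).$$
Lemma 8 shows that the minimum is attained. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. With $b$ trusted labels alone, the minimax failure probability is
$$F_\varepsilon(b)=2\bar\Phi(\varepsilon\sqrt b).$$
We define the *label saving* $G_B(\varepsilon)\ge0$ by
$$f^*_B(\varepsilon)=F_\varepsilon\{B+G_B(\varepsilon)\}.\tag{1}$$

### 2.2 Information along a line

When the parameter moves in direction $(1,-\ell)$, the information about $\theta$ is $I_M(\ell)=(1,-\ell)M(1,-\ell)^\top$. Trusted labels supply one unit per unit cost for every $\ell$. For $0\le u\le\infty$, put
$$\gamma(\ell)=\max_{j\ge1}I_{A_j}(\ell),\qquad \Gamma_u=\min_{|\ell|\le u}\gamma(\ell).\tag{2}$$
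The function $\gamma$ is strictly convex and coercive. Hence the minimizer $\ell_u$ is unique, and $\Gamma_u$ decreases strictly in $u$ until it reaches $\Gamma_\infty$.

By the convex minimax theorem, some convex combination $\bar A_u$ of $A_1,\dots,A_m$ satisfies
$$\min_{|\ell|\le u}I_{\bar A_u}(\ell)=I_{\bar A_u}(\ell_u)=\Gamma_u.\tag{3}$$
The endpoints $\Gamma_0$ and $\Gamma_\infty$ are therefore the two rates of Anonymous (2026).

When $\Gamma_\infty\le1<\Gamma_0$, define
$$u_*=\min\{u:\Gamma_u\le1\},\qquad H=h/u_*.\tag{4}$$
Then $\Gamma_{h/\varepsilon}\le1$ exactly when $\varepsilon\le H$. If $\Gamma_\infty=1$, then $H$ equals the critical radius $H_c$ of that paper.

## 3 A ceiling on the label saving

**Theorem 1 (Label ceiling).** *Suppose $\Gamma_\infty\le1<\Gamma_0$. For every $B>0$, every $0<\varepsilon\le H$, every sequential policy and every estimator,*
$$\sup_{\theta,\,|\delta|\le h}\mathbb P(|\widehat\theta-\theta|\ge\varepsilon)\ \ge\ \max\Big\{F_\varepsilon\Big(B+\frac{\pi^2}{H^2}\Big),\ \frac12F_\varepsilon(B)\Big\}.\tag{5}$$
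*The bound is sharp in the following senses as $B\to\infty$.*

1. *If $\Gamma_\infty=1$ and $\varepsilon_B\to0$, then $G_B(\varepsilon_B)\to\pi^2/H^2$.*
2. *At $\varepsilon=H$, we have $f_B^*(\varepsilon)/F_\varepsilon(B)\to1/2$.*
3. *For each fixed $\varepsilon>H$, we have $G_B(\varepsilon)/B\to\Gamma_{h/\varepsilon}-1>0$.*

The parameter set contains a segment, with $\theta$ ranging over $[-H,H]$, along which no type is more informative than trusted labels. The second term in Equation (5) is the usual two-point bound on this segment. The first term comes from the following inequality.

**Proposition 2 (Tails for a bounded normal mean).** *Let $X\sim\mathcal N(t,1/J)$ with $J>0$ and $|t|\le H$. For $0<\varepsilon\le H$, every possibly randomized estimator satisfies*
$$\sup_{|t|\le H}\mathbb P_t(|\widehat t-t|\ge\varepsilon)\ge F_\varepsilon(J+\pi^2/H^2).$$

The constant is the Fisher information of the cosine prior of Bickel (1981). For tail probabilities, however, one cannot in general add the Fisher information of a prior to the precision. With no data and a Laplace prior of information one, the estimate zero fails with probability $e^{-\varepsilon}$, which is below $F_\varepsilon(1)$ for small $\varepsilon$.

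Our proof uses a special property of the cosine prior. Under the normalized geometric mean of two translates, their log likelihood ratio is a Gaussian scale mixture. Jensen's inequality then gives the comparison with a Gaussian tail. The details are in Section B.

## 4 Optimal budget allocation

### 4.1 Bounded spending and vanishing tolerances

Let $\psi_\varepsilon(x)=2\{\cosh(\varepsilon x)-1\}/\varepsilon^2$, with $\psi_0(x)=x^2$. For an observation $D\sim\mathcal N(\sqrt R\,\delta,1)$, define
$$\mu_\varepsilon(Q,R)=\inf_{\widehat\delta}\sup_{|\delta|\le h}\mathbb E\,\psi_\varepsilon\{Q(\widehat\delta-\delta)\},$$
where the infimum is over randomized rules with values in $[-h,h]$. Set
$$\mathcal C_\varepsilon(y)=E(y)-\frac2{\varepsilon^2}\log\Big[1+\frac{\varepsilon^2}2\mu_\varepsilon\{Q(y),R(y)\}\Big].\tag{6}$$
Its value at $\varepsilon=0$, defined by continuity, is $\mathcal C_0=E-Q^2\mathfrak m_h(R)$. Here $\mathfrak m_h(R)$ is the minimax squared-error risk for a normal mean in $[-h,h]$ at precision $R$. The constant $C_*$ of Anonymous (2026) is $\max_y\mathcal C_0(y)$.

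**Theorem 3 (Bounded auxiliary spending).** *Suppose $\Gamma_\infty<1<\Gamma_0$, and let positive tolerances satisfy $\varepsilon_B\to\varepsilon\in[0,H)$. Optimal designs remain bounded as $B\to\infty$, their accumulation points maximize $\mathcal C_\varepsilon$, and*
$$G_B(\varepsilon_B)\longrightarrow\max_{y\ge0}\mathcal C_\varepsilon(y)>0.$$
*In particular, the limit is $C_*$ whenever $\varepsilon_B\to0$.*

For example, take any levels $\alpha_B\in(0,1)$ with $\log(1/\alpha_B)=o(B)$. In this regime, the best half-length of a fixed-length confidence interval of level $1-\alpha_B$, over all designs, is
$$\bar\Phi^{-1}(\alpha_B/2)\big/\sqrt{B+C_*+o(1)}.$$
This follows by applying the theorem to the tolerances $\bar\Phi^{-1}(\alpha_B/2)/\sqrt{B+c}$, with $c$ on either side of $C_*$.

### 4.2 The critical boundary and auxiliary dominance

If $\Gamma_0\le1$, revealing $\delta$ leaves target information at most $B$, so the saving is zero at every tolerance. At a fixed tolerance, Theorem 3 covers the case $\Gamma_{h/\varepsilon}<1<\Gamma_0$. The remaining cases have a closed form.

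**Theorem 4 (Cosine law).** *Fix $\varepsilon>0$, put $u=h/\varepsilon$, and suppose $\Gamma_u\ge1$. If $\ell_u=0$, then $f_B^*(\varepsilon)=F_\varepsilon(B\Gamma_u)$. Otherwise, with $N=\lfloor u/|\ell_u|\rfloor+1\ge2$,*
$$f_B^*(\varepsilon)=\Big\{\cos\frac{\pi}{N+1}+O(B^{-1})\Big\}F_\varepsilon(B\Gamma_u).\tag{7}$$
*The same formulas hold for the infimum over sequential policies. If $\Gamma_u>1$, every optimal design has $B-S=O(1)$.*

The integer $N$ is the largest number of targets spaced $2\varepsilon$ apart that fit on the least informative segment. Asymptotically, the hardest prior on these points is given by the top eigenvector of a path graph, and the cosine is half of its eigenvalue. In labels, Equation (7) reads
$$G_B(\varepsilon)=(\Gamma_u-1)B-\frac2{\varepsilon^2}\log\cos\frac\pi{N+1}+o(1).\tag{8}$$

### 4.3 An exponentially narrow transition window

The boundary $\Gamma_{h/\varepsilon}=1<\Gamma_0$ contains every tolerance $\varepsilon\le H$ when $\Gamma_\infty=1$, and the single tolerance $\varepsilon=H$ when $\Gamma_\infty<1$. We move off it by dividing all auxiliary prices by $1-\eta$.

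**Theorem 5 (Logarithmic spending).** *Fix observation types and a tolerance with $\Gamma_{h/\varepsilon}=1<\Gamma_0$. Replace each auxiliary matrix $A_j$ by $(1-\eta)A_j$. There are positive constants $c,C,B_0,\eta_0$, depending on the original types, $h$ and $\varepsilon$, such that for $B\ge B_0$ and $0<\eta\le\eta_0$ every optimal design satisfies*
$$c\min\{B,\log(1/\eta)\}\le S\le C\min\{B,\log(1/\eta)\}.\tag{9}$$

Spending $S$ on a critical mixture brings the failure probability within a relative error $e^{-\Theta(S)}$ of its lower bound. The price increase adds a relative penalty of order $\eta S$. Balancing the two gives Equation (9). Both effects can be far smaller than the remainder in Equation (7), so the proof in Section E works with an exact finite-budget bound.

## 5 Examples

**A cheap biased source.** Anonymous (2026, Section 5.1) considers observations $\mathcal N(\theta+\delta,1)$ at a quarter of the price of a trusted label, with $h=1/4$. Here $\gamma(\ell)=4(1-\ell)^2$ and $H=1/2$. For $\varepsilon\le1/2$, the source never replaces more than $4\pi^2<40$ labels, whatever the budget or policy. At $\varepsilon=1$ we have $\Gamma_{1/4}=9/4$, and the source replaces $5B/4+O(1)$ labels.

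**A critical pair.** Let $h=1$ and $A_1=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. Then $\gamma(\ell)=1+(1-\ell)^2$ and $H=1$. Table 1 shows that the limiting saving is not monotone in the tolerance. It jumps whenever $H/\varepsilon$ crosses an integer.

| Tolerance | Limit of $f_B^*(\varepsilon)/F_\varepsilon(B)$ | Saving as $B\to\infty$ |
|---|---|---|
| $2$ | $0$ | $B/4+O(1)$ |
| $1$ | $1/2$ | $1.39$ |
| $0.6$ | $1/2$ | $3.85$ |
| $0.5$ | $1/\sqrt2$ | $2.77$ |
| $0.1$ | $\cos(\pi/12)$ | $6.93$ |
| $\varepsilon_B\to0$ | $1$ | $\pi^2\approx9.87$ |

Table 1: The critical pair, evaluated using Theorems 1 and 4.

## 6 Related work

**Acquisition with biased sources.** The closest work is Anonymous (2026). We take from it the model, the orthogonal decomposition in Section C, and the strategy of bounding optimal designs before passing to a limit. Its results concern squared error and fixed designs. Budgeted collection from biased sources is also studied by Cowen-Breen et al. (2026) and Harding et al. (2026). Epanomeritakis & Viviano (2026) choose experiments by a regret criterion and include an extension to interval length.

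**Bounded normal means.** The constant $\pi^2$ is due to Levit (1980) and Bickel (1981). Levit (1985) developed the second-order theory further, including losses other than squared error. That theory is asymptotic, whereas Proposition 2 holds at every precision. Zeytinoglu & Mintz (1984) found minimax rules for a bounded normal mean under zero-one loss. The equally spaced priors and equalizer equations in Lemma 9 are essentially theirs. In our problem the target is unrestricted, and the interval containing it must be located using purchased, noisy data.

**Affine procedures.** Donoho (1994) and Juditsky & Nemirovski (2009) compare affine procedures with hardest pairs or segments. The rate $\Gamma_{h/\varepsilon}$, the linear term in Equation (8), and the lower bound $F_\varepsilon(B)/2$ are applications of that method. Our contribution is the finer description: the ceiling, the exact limiting savings and the expenditure law.

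**Lower bounds for tails.** Summing errors of adjacent tests is the method of Ziv & Zakai (1969); see Bell et al. (1997) for unequal weights. A recent excess-error bound (arXiv:2612.33440) replaces both weights by their minimum. On an interval this loses a relative factor of order $\varepsilon$, or order $\sqrt B$ labels at a fixed confidence level. Ma et al. (2024) determine minimax quantiles in many models up to constant factors. Perron eigenvalues appear in the aggregation of pairwise tests by Goldenshluger et al. (2015). Our analysis of a monotone estimating equation at $\theta\pm\varepsilon$ follows Huber (1968).

## 7 Conclusion

In the Gaussian shared-bias model, the bounded value of auxiliary data persists for tail probabilities up to the tolerance $H$ and no further. Throughout that range, $\pi^2/H^2$ bounds the saving at every budget, including under sequential acquisition. The squared-error constants are exact for fixed designs at vanishing tolerances, while fixed tolerances lead to a cosine law and logarithmic spending near the critical boundary. We have not determined the exact sequential saving in the interior of the bounded-spending regime.

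## REFERENCES

Anonymous. Minimax acquisition under a shared bounded bias: Critical windows and sparse portfolios. Submission to ICLR 2027, 2026.

K. L. Bell, Y. Steinberg, Y. Ephraim, and H. L. Van Trees. Extended Ziv–Zakai lower bound for vector parameter estimation. *IEEE Transactions on Information Theory*, 43, 1997.

P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9:1301–1309, 1981.

C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. In *ICLR*, 2026.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

A. Epanomeritakis and D. Viviano. Learning what to learn: Experimental design when combining experimental with observational evidence. arXiv:2510.23434, 2026.

*Excess estimation error: Bounds and connections to information dimensions.* arXiv:2612.33440, 2026.

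A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9, 2015.

M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

P. J. Huber. Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 1968.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

B. Ya. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25, 1980.

B. Ya. Levit. Second-order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory of Probability and Its Applications*, 30, 1985.

T. Ma, K. A. Verchand, and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

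A. Wald. *Statistical Decision Functions*. Wiley, 1950.

M. Zeytinoglu and M. Mintz. Optimal fixed size confidence procedures for a restricted parameter space. *Annals of Statistics*, 12:945–957, 1984.

J. Ziv and M. Zakai. Some lower bounds on signal parameter estimation. *IEEE Transactions on Information Theory*, 15, 1969.

## A Appendix overview

Section B proves the finite-budget lower bound. Section C treats bounded spending and vanishing tolerances. Section D proves the cosine law, and Section E treats the transition window.

Throughout, $Z$ is standard normal. The hazard $\varphi/\bar\Phi$ is increasing on $\mathbb R$ and lies in $[z,z+1/z]$ at $z>0$. Integrating it gives, for $z'\ge z\ge1$ and $x\ge0$,
$$\bar\Phi(z+x)\le e^{-zx}\bar\Phi(z),\qquad \bar\Phi(z-x)\le e^{2zx}\bar\Phi(z),\qquad e^{-(z'^2-z^2)}\le\frac{\bar\Phi(z')}{\bar\Phi(z)}\le e^{-(z'^2-z^2)/2}.\tag{10}$$

## B Proofs for the label ceiling

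### B.1 Lines and adjacent tests

**Lemma 6 (Restriction to a line).** *Restrict the parameter to points $(\theta,\delta)=(t,-\ell t)$. Suppose the total information matrix $M$ bought by a sequential policy always satisfies $I_M(\ell)\le J$, where $J>0$. Then its data can be simulated, without knowing $t$, from one observation $X\sim\mathcal N(t,1/J)$.*

*Proof.* Let $U$ be the score returned by spending $y$ on type $j$, and put $\iota=yI_{A_j}(\ell)$. The statistic $(1,-\ell)U\sim\mathcal N(t\iota,\iota)$ is sufficient for $t$. Thus $U$ can be simulated from an increment of length $\iota$ of a Brownian motion with drift $t$.

Run the policy on consecutive increments. By the strong Markov property, this reproduces its law, and it uses only the path on $[0,J]$. The endpoint divided by $J$ is sufficient for that path and has the law of $X$. ∎

For $z>0$ and weights $w,w'\ge0$, define
$$o_z(w,w')=\int\min\{w\varphi(x+z),\,w'\varphi(x-z)\}\,dx.$$
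For positive weights put $s=\frac12\log(w'/w)$. Factoring out $\varphi(x)$, or splitting the integral at $x=-s/z$, gives
$$o_z(w,w')=\sqrt{ww'}\,e^{-z^2/2}\,\mathbb Ee^{-|zZ+s|}=w\bar\Phi(z-s/z)+w'\bar\Phi(z+s/z).\tag{11}$$
Differentiation gives
$$\partial_wo_z=\bar\Phi(z-s/z),\quad \partial_{w'}o_z=\bar\Phi(z+s/z),\quad \partial_zo_z=-2\sqrt{ww'}\,\varphi(z)e^{-s^2/(2z^2)}.\tag{12}$$
In particular, $o_z$ decreases in $z$. We also have
$$e^{-s^2/(2z^2)}\le\frac{o_z(w,w')}{2\sqrt{ww'}\,\bar\Phi(z)}\le1.\tag{13}$$
The upper bound holds because $|zZ+s|$ is stochastically smallest at $s=0$. The lower bound follows from
$$\mathbb Ee^{-|zZ+s|}=e^{-s^2/(2z^2)}\,\mathbb E\{e^{-|zZ|}\cosh(sZ/z)\}.$$

**Lemma 7 (Adjacent tests).** *Let $\mathbb P$ and $\mathbb P'$ be the laws under information $M$ at $(\theta,\delta)$ and $(\theta+2\varepsilon,\delta-2\varepsilon\ell)$. If $z>0$ and $z^2\ge\varepsilon^2I_M(\ell)$, every estimator satisfies*
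$$w\,\mathbb P(\widehat\theta\ge\theta+\varepsilon)+w'\,\mathbb P'(\widehat\theta\le\theta+\varepsilon)\ge o_z(w,w').$$

*Proof.* The two events cover the sample space, so the left side is at least the integral of the smaller weighted density. The laws are Gaussian shifts at Mahalanobis distance $2\varepsilon\sqrt{I_M(\ell)}\le2z$. ∎

The first event is an overestimate by at least $\varepsilon$, and the second is an underestimate by at least $\varepsilon$. Summing Lemma 7 along a chain of targets spaced $2\varepsilon$ apart therefore counts each error at most once, and bounds the Bayes failure probability from below. The same argument applies to $X\sim\mathcal N(t,1/J)$ with $z=\varepsilon\sqrt J$. Two points with equal weights give the bound $\bar\Phi(z)$.

### B.2 Proof of Proposition 2

Put $z=\varepsilon\sqrt J$, $\zeta=\pi\varepsilon/H$, and
$$K(v)=\mathbb Ee^{-\sqrt v|Z|}=2e^{v/2}\bar\Phi(\sqrt v).$$
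The function $K$ is decreasing and convex, as is each function $v\mapsto e^{-c\sqrt v}$ with $c>0$. The claimed lower bound equals
$$e^{-(z^2+\zeta^2)/2}K(z^2+\zeta^2).\tag{14}$$
This is at most $2e^{-\zeta^2/2}\bar\Phi(z)$. If $\zeta\ge\pi/2$, then $e^{-\zeta^2/2}<1/2$, and the two-point prior on $\pm\varepsilon$ proves the claim. Assume from now on that $\zeta<\pi/2$.

*Step 1: the law of the log ratio.* Use the prior $g(t)=H^{-1}\cos^2\{\pi t/(2H)\}$ on $[-H,H]$, extended by zero. Integrating Lemma 7 shows that the Bayes failure probability is at least
$$\int o_z\{g(t-\varepsilon),g(t+\varepsilon)\}\,dt.$$
Substitute $x=\pi t/(2H)$. For $|x|<(\pi-\zeta)/2$, write $c_\pm=\cos(x\pm\zeta/2)$ and $s=\log(c_-/c_+)$. The measure $\sqrt{g(t-\varepsilon)g(t+\varepsilon)}\,dt=(2/\pi)c_+c_-\,dx$ has mass
$$b(\zeta)=\{(\pi-\zeta)\cos\zeta+\sin\zeta\}/\pi.$$
Regard $s$ as a random variable under the normalized measure, independent of $Z$. By Equation (11) and the symmetry of $Z$, the lower bound is
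$$b(\zeta)\,e^{-z^2/2}\,\mathbb Ee^{-|zZ+s|}.\tag{15}$$

The map $x\mapsto s$ is onto $\mathbb R$, with $ds/dx=\sin\zeta/(c_+c_-)$. The identity $c_+^2+c_-^2-2c_+c_-\cos\zeta=\sin^2\zeta$ gives
$$c_+c_-=\frac{\sin^2\zeta}{2(\cosh s-\cos\zeta)}.$$
Hence $s$ has density proportional to $(\cosh s-\cos\zeta)^{-2}$.

*Step 2: a Gaussian scale mixture.* As a function of $s^2$, the expression $\cosh s-\cos\zeta$ is entire of order $1/2$, with simple zeros at $-(\zeta+2\pi k)^2$ for $k\in\mathbb Z$. By Hadamard's factorization, the density of $s$ is proportional to
$$\prod_{k\in\mathbb Z}\Big\{1+\frac{s^2}{(\zeta+2\pi k)^2}\Big\}^{-2}.\tag{16}$$
This is the Laplace transform, evaluated at $s^2$, of $\sum_k\xi_k/(\zeta+2\pi k)^2$, where the $\xi_k$ are independent Gamma variables of shape two and scale one. That sum is almost surely positive and finite. Thus $s$ is a mixture of centered normal variables. Denote the mixing variance by $V$.

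The factor $k=0$ in Equation (16), normalized to a density, has second moment $\zeta^2$. The remaining product decreases in $s^2$. Reweighting by a decreasing function of $s^2$ cannot increase the mean of $s^2$, so $\mathbb EV=\mathbb Es^2\le\zeta^2$. Jensen's inequality gives
$$\mathbb Ee^{-|zZ+s|}=\mathbb EK(z^2+V)\ge K(z^2+\zeta^2).\tag{17}$$

*Step 3: the total mass.* We show that $b(\zeta)\ge e^{-\zeta^2/2}$ on $[0,\pi/2]$. We have $-b'(\zeta)=(1-\zeta/\pi)\sin\zeta$. The function
$$d(\zeta)=\log\frac{-b'(\zeta)}{\zeta e^{-\zeta^2/2}}$$
satisfies $d(0+)=0$ and
$$d''(\zeta)=1-(\pi-\zeta)^{-2}-(\csc^2\zeta-\zeta^{-2}).$$
The expression $\csc^2\zeta-\zeta^{-2}=\sum_{k\ne0}(\zeta+k\pi)^{-2}$ is even and convex on $(-\pi,\pi)$, so it is at most $1-4/\pi^2$ on $(0,\pi/2]$. There we also have $(\pi-\zeta)^{-2}\le4/\pi^2$. Thus $d$ is convex, and it can change sign only from negative to positive.

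Consequently $b(\zeta)-e^{-\zeta^2/2}$ takes its minimum on $[0,\pi/2]$ at an endpoint. The endpoint values are $0$ and $1/\pi-e^{-\pi^2/8}$. The latter is positive because $\log\pi<1.2<\pi^2/8$.

Combining this with Equations (15) and (17) gives the bound (14). ∎

### B.3 Proof of Equation (5)

Take $\ell=\ell_{u_*}$, so that $|\ell|=h/H$ and $\gamma(\ell)=1$. The points $(t,-\ell t)$ with $|t|\le H$ belong to the parameter set. Every policy has $I_M(\ell)\le B$. Lemma 6 reduces the problem on this segment to one observation $\mathcal N(t,1/B)$. Proposition 2 and the two-point bound give the two terms. ∎

Item 1 of Theorem 1 is proved in Section C.3, and items 2 and 3 in Section D.3.

## C Proofs for bounded auxiliary spending

### C.1 Reduction for a fixed design

Let $M=\left[\begin{smallmatrix}a&Q\\Q&R\end{smallmatrix}\right]$ with $a>0$, and put $\kappa=Q/a$ and $\rho=R-Q^2/a$. Orthogonalizing the score shows that the experiment is equivalent to two independent observations
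$$T\sim\mathcal N(\theta+\kappa\delta,1/a),\qquad D\sim\mathcal N(\sqrt\rho\,\delta,1).$$
When $\rho=0$, the second is pure noise. Define
$$L(x)=\bar\Phi\{\sqrt a(\varepsilon-\kappa x)\}+\bar\Phi\{\sqrt a(\varepsilon+\kappa x)\}.$$

**Lemma 8 (Fixed-design failure probability).** *We have $f_\varepsilon(M)=\inf_{\widehat\delta}\sup_{|\delta|\le h}\mathbb EL(\widehat\delta-\delta)$, where the infimum is over randomized rules based on $D$ with values in $[-h,h]$. Moreover, $f_\varepsilon$ is continuous on the positive semidefinite cone.*

*Proof.* The estimator $T-\kappa\widehat\delta$ gives the upper bound.

For the lower bound, let $\delta$ have prior $\nu$, and let $\theta$ be independent and uniform on $[-n,n]$. If the estimate at $(T,D)$ is $T-c$, the joint density of the data and success is at most
$$\frac1{2n}\int\varphi(D-\sqrt\rho\,\delta)\,\mathbb P(|Z/\sqrt a+\kappa\delta-c|<\varepsilon)\,\nu(d\delta).$$
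The probability decreases in $|\kappa\delta-c|$, so the best $c$ has the form $\kappa\widehat\delta$ with $|\widehat\delta|\le h$. Let $b_\nu$ be the Bayes risk for the loss $L$. Integrating over $D$ and over $|T|\le n+\sqrt n$ bounds the success probability by
$$(1+n^{-1/2})(1-b_\nu)+\mathbb P(|T|>n+\sqrt n).$$
Letting $n\to\infty$ gives $f_\varepsilon(M)\ge b_\nu$.

We now use the minimax theorem of Wald (1950). For compact parameter and action spaces, a bounded continuous loss, and a dominated family that is continuous in total variation, the minimax risk over randomized rules equals the supremum of the Bayes risks. This proves the identity.

On $\{a>0\}$, the loss varies continuously with $M$, uniformly on $[-2h,2h]$. The law of $D$ varies continuously in total variation, uniformly in $\delta$. Hence $f_\varepsilon$ is continuous there. Finally, $f_\varepsilon(M)\ge L(0)=F_\varepsilon(a)\to1$ as $a\to0$. When $a=0$ the data do not depend on $\theta$, so $f_\varepsilon(M)=1$. ∎

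The same continuity argument shows that $\mu_\varepsilon(Q,R)$ and $\mathcal C_\varepsilon(y)$ are jointly continuous in all arguments, including at $\varepsilon=0$.

### C.2 A uniform expansion

Define the saving $G_B(y;\varepsilon)$ of a design by $f_\varepsilon(M_B(y))=F_\varepsilon\{B+G_B(y;\varepsilon)\}$. We claim that
$$G_B(y;\varepsilon)-\mathcal C_\varepsilon(y)\longrightarrow0\tag{18}$$
uniformly over bounded sets of designs $y$ and bounded sets of tolerances $\varepsilon>0$.

Put $a=B+E(y)$ and $z=\varepsilon\sqrt a$. For $|x|\le2h$,
$$L(x)-F_\varepsilon(a)=2\varphi(z)\int_0^{|Qx|/\sqrt a}e^{-v^2/2}\sinh(zv)\,dv=\{1+O(B^{-1})\}\frac{\varepsilon^2\varphi(z)}z\,\psi_\varepsilon(Qx).$$
The error is multiplicative and uniform, so Lemma 8 gives
$$f_\varepsilon(M_B(y))-F_\varepsilon(a)=\{1+O(B^{-1})\}\frac{\varepsilon^2\varphi(z)}z\,\mu_\varepsilon(Q,\rho).$$
On the other hand, for bounded $x\ge0$,
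$$F_\varepsilon(a-x)-F_\varepsilon(a)=\int_0^x\frac{\varepsilon\varphi(z)e^{\varepsilon^2v/2}}{\sqrt{a-v}}\,dv=\{1+O(B^{-1})\}\frac{\varepsilon^2\varphi(z)}z\cdot\frac{2(e^{\varepsilon^2x/2}-1)}{\varepsilon^2}.$$
The last factor vanishes at $x=0$ and has derivative at least one. Since $\mu_\varepsilon(Q,\rho)$ is bounded, the solution of $F_\varepsilon(a-x)=f_\varepsilon(M_B(y))$ is bounded and equals
$$x=\frac2{\varepsilon^2}\log\Big\{1+\frac{\varepsilon^2}2\mu_\varepsilon(Q,\rho)\Big\}+O(B^{-1}).$$
Now $G_B(y;\varepsilon)=E(y)-x$, and $\rho\to R(y)$ uniformly. This proves Equation (18).

### C.3 Proofs of Theorem 3 and item 1 of Theorem 1

Under the assumptions of Theorem 3, there is $\ell\ne0$ with $0<\gamma(\ell)<1$ and $\varepsilon|\ell|<h$. Indeed, take $\ell=\ell_u$ for $u$ slightly above $u_*$. Every design satisfies $I_M(\ell)\le B-\{1-\gamma(\ell)\}S$. Once $\varepsilon_B\le h/|\ell|$, Lemma 6 and Proposition 2 give
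$$G_B(y;\varepsilon_B)\le\frac{\pi^2\ell^2}{h^2}-\{1-\gamma(\ell)\}S.$$
Optimal designs have nonnegative saving, so they are uniformly bounded.

Suppose optimal designs converge to $y_*$ along a subsequence. By Equation (18) and joint continuity, their savings converge to $\mathcal C_\varepsilon(y_*)$. Comparison with any fixed $y$ gives $\mathcal C_\varepsilon(y_*)\ge\mathcal C_\varepsilon(y)$. This proves that the maximum is attained and that the savings converge to it.

For positivity, spend $t$ on a type with $p_j>1$ and use the rule $\widehat\delta=0$. The value of $\mathcal C_\varepsilon$ at this design is at least $(p_j-1)t-\psi_\varepsilon(q_jht)$, which is positive for small $t$. This proves Theorem 3.

Now suppose $\Gamma_\infty=1<\Gamma_0$. Let $\bar p,\bar q,\bar r$ be the entries of $\bar A_\infty$. Equation (3) gives $\bar p-1=\bar q^2/\bar r$ and $H=h\bar r/|\bar q|$. Spending $S$ on this mixture and rescaling the bounded mean gives
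$$\mathcal C_0=v-v^2\mathfrak m_H(v),\qquad v=S\bar q^2/\bar r.$$
Bickel (1981) proved that $\mathfrak m_H(v)=v^{-1}-\pi^2H^{-2}v^{-2}+o(v^{-2})$ as $v\to\infty$. Apply Equation (18) at fixed $S$, and then let $S\to\infty$. This yields $\liminf G_B(\varepsilon_B)\ge\pi^2/H^2$ whenever $\varepsilon_B\to0$. Equation (5) gives the matching upper bound. ∎

## D Proofs for the cosine law

### D.1 The best chain prior

For $N\ge2$, define
$$\alpha_N(z)=\max_w\sum_{i=1}^{N-1}o_z(w_i,w_{i+1}),$$
where $w$ ranges over probability vectors of length $N$. Two equal weights and Equation (13) give $\bar\Phi(z)\le\alpha_N(z)\le2\bar\Phi(z)$.

**Lemma 9 (Chain asymptotics).** *For fixed $N$, as $z\to\infty$,*
$$\alpha_N(z)=2\bar\Phi(z)\Big\{\cos\frac\pi{N+1}+O(z^{-2})\Big\}.\tag{19}$$
*For all sufficiently large $z$, every maximizing $w$ has entries bounded away from zero, uniformly in $z$. The numbers $s_i=\frac12\log(w_{i+1}/w_i)$, $1\le i<N$, are decreasing in $i$. With $s_0=+\infty$ and $s_N=-\infty$,*
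$$\bar\Phi(z+s_{i-1}/z)+\bar\Phi(z-s_i/z)=\alpha_N(z),\qquad1\le i\le N.\tag{20}$$
*For sufficiently large $z$ and all $z'\ge z$,*
$$e^{(z'^2-z^2)/4}\le\alpha_N(z)/\alpha_N(z')\le e^{z'^2-z^2}.\tag{21}$$

*Proof.* For weights in $(0,1]$ we have $\sqrt{ww'}\le e^{-|s|}$, so $\sqrt{ww'}s^2$ is bounded. By Equation (13), the objective divided by $2\bar\Phi(z)$ equals $\sum_i\sqrt{w_iw_{i+1}}+O(z^{-2})$, uniformly on the simplex.

This sum is half the quadratic form of the path adjacency matrix at the unit vector $(\sqrt{w_i})$. Its maximum is $\cos\{\pi/(N+1)\}$, attained only at $w_i\propto\sin^2\{\pi i/(N+1)\}$. This proves Equation (19) and shows that all maximizers converge to that vector. Its entries are positive. Its consecutive log ratios decrease strictly, because the sine is strictly log-concave on $(0,\pi)$.

At an interior maximizer, all partial derivatives of the objective are equal. The objective is homogeneous of degree one, so their common value is $\alpha_N(z)$. Equation (12) now gives Equation (20).

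Finally, $\alpha_N$ is Lipschitz by Equation (12). Wherever it is differentiable, its derivative is the $z$-derivative of the objective at a maximizer. Hence, almost everywhere,
$$-\alpha_N'(z)/\alpha_N(z)=\{1+o(1)\}\varphi(z)/\bar\Phi(z)=\{1+o(1)\}z.$$
Integration gives Equation (21). ∎

### D.2 A matching estimator

**Lemma 10 (Attaining the chain bound).** *Fix $\varepsilon>0$ and $u=h/\varepsilon$, with $\ell_u\ne0$, and let $N=\lfloor u/|\ell_u|\rfloor+1$. Put $M=xA_0+S\bar A_u$ with $x\ge0$, and $J=x+S\Gamma_u$. There are positive constants $c,S_0,J_0$, independent of $x$ and $S$, such that*
$$f_\varepsilon(M)\le\alpha_N(\varepsilon\sqrt J)\,(1+3e^{-cS})\qquad(S\ge S_0,\ J\ge J_0).$$

*Proof.* After changing the sign of $\delta$ if necessary, assume $\ell=\ell_u>0$. Write $\bar p,\bar q,\bar r$ for the entries of $\bar A_u$, and put $z=\varepsilon\sqrt J$. By Equation (3), $I_M(\ell)=J$, and either $\ell=u<\bar q/\bar r$ or $\ell=\bar q/\bar r$.

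*Case 1: $\ell=u<\bar q/\bar r$.* Put $b=S(\bar q-\ell\bar r)>0$. If $U$ is the total score, then
$$(1,-\ell)U\sim\mathcal N\{(J+\ell b)\theta+b\delta,\ J\}.$$
Divide this statistic by $J+\ell b$ to estimate $\theta$. Since $\varepsilon\ell=h$, failure means $|b\delta+\sqrt JZ|\ge\varepsilon J+hb$. By Equation (10), its largest probability is
$$\bar\Phi(z)+\bar\Phi(z+2hb/\sqrt J)\le\bar\Phi(z)(1+e^{-2\varepsilon hb}).$$
This proves the claim because $\bar\Phi(z)\le\alpha_N(z)$.

*Case 2: $\ell=\bar q/\bar r$.* Here $M=JA_0+S\bar r(\ell,1)^\top(\ell,1)$. The experiment is equivalent to independent observations
$$X\sim\mathcal N(\theta,1/J),\qquad Y\sim\mathcal N(\theta+\delta/\ell,1/v),\qquad v=S\bar r\ell^2.$$
Let $\Delta=N\varepsilon-h/\ell>0$ and $k=\Delta^2v/6$. Take $s_1,\dots,s_{N-1}$ from Lemma 9. For large $S_0$ and $J_0$, they lie in $[-k,k]$. Define the nonincreasing step function
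$$\sigma(t)=\begin{cases}k,&t<(1-N)\varepsilon,\\ s_i,&(2i-1-N)\varepsilon\le t<(2i+1-N)\varepsilon,\quad1\le i<N,\\-k,&t\ge(N-1)\varepsilon.\end{cases}$$
Let $\widehat\theta$ be the point at which the strictly increasing function
$$t\longmapsto t-X+\frac{\sigma(Y-t)}{\varepsilon J}$$
changes sign. Almost surely this function is continuous at $\theta\pm\varepsilon$. Evaluating it there shows that the failure probability given $W=Y-\theta$ is
$$\bar\Phi\{z+\sigma(W-\varepsilon)/z\}+\bar\Phi\{z-\sigma(W+\varepsilon)/z\}.\tag{22}$$

Suppose $(2i-2-N)\varepsilon\le W<(2i-N)\varepsilon$ for some $1\le i\le N$. Then Equation (22) is the left side of Equation (20), with $s_0$ and $s_N$ replaced by $k$ and $-k$. Since $N\ge2$, at most one term is affected. By Equation (10), the value is at most $\alpha_N(z)+e^{-k}\bar\Phi(z)$.

For all other $W$, Equation (22) is at most $2\bar\Phi(z-k/z)\le2e^{2k}\bar\Phi(z)$. Because $|\mathbb EW|\le N\varepsilon-\Delta$, these values have probability at most
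$$2\bar\Phi(\Delta\sqrt v)\le e^{-\Delta^2v/2}=e^{-3k}.$$
The total failure probability is therefore at most $\alpha_N(z)+3e^{-k}\bar\Phi(z)$. Since $k$ is proportional to $S$, the lemma follows. ∎

### D.3 Proofs of Theorem 4 and items 2 and 3 of Theorem 1

Since $\Gamma_u\ge1$, every policy has $I_M(\ell_u)\le B\Gamma_u$.

If $\ell_u=0$, Lemma 6 applies on the entire line $\delta=0$ and gives the lower bound $F_\varepsilon(B\Gamma_u)$. Equation (3) forces $\bar A_u$ to be diagonal, so spending the whole budget on it attains this bound.

Otherwise, the line $(t,-\ell_ut)$ contains $N$ admissible points with targets spaced $2\varepsilon$ apart, because $(N-1)\varepsilon\le h/|\ell_u|$. Lemmas 6 and 7 give the lower bound $\alpha_N(\varepsilon\sqrt{B\Gamma_u})$ for every policy. Lemma 10, with $x=0$ and $S=B$, matches it within a factor $1+3e^{-cB}$. Equation (19) then gives Equation (7).

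If $\Gamma_u>1$, apply the two-point bound to an optimal design. For large $B$,
$$\bar\Phi\big(\varepsilon\sqrt{B-S+S\Gamma_u}\big)\le f_B^*(\varepsilon)\le2\bar\Phi\big(\varepsilon\sqrt{B\Gamma_u}\big).$$
Equation (10) implies $\varepsilon^2(\Gamma_u-1)(B-S)\le2\log2$. This completes the proof of Theorem 4.

Equation (8) follows because $F_\varepsilon(b+x)/F_\varepsilon(b)\to e^{-\varepsilon^2x/2}$ as $b\to\infty$. Under the assumptions of Theorem 1, the tolerance $\varepsilon=H$ gives $\Gamma_u=1$ and $|\ell_u|=u$, so $N=2$. This proves item 2. For $\varepsilon>H$ we have $\Gamma_u>1$, which gives item 3. ∎

## E Proof for the transition window

Let $u$, $\ell_u$ and $N$ refer to the original observation types. We have $\ell_u\ne0$, since $\Gamma_u=1<\Gamma_0$. Write
$$\beta(J)=\alpha_N(\varepsilon\sqrt J),\qquad\Lambda=\min\{B,\log(1/\eta)\}.$$
Choose $B_0$ large and $\eta_0\le1/2$ small, so that $\Lambda$ exceeds every fixed threshold needed below. Let an optimal design for the perturbed types spend $S$ and have failure probability $f^*$.

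*Step 1: a comparison design.* Spending $S'$ on the mixture $\bar A_u$ at the new prices gives information $(B-S')A_0+(1-\eta)S'\bar A_u$. By Lemma 10, there is $c_1\in(0,1]$ such that, for all sufficiently large $S'\le B$,
$$f^*\le\beta(B-\eta S')(1+3e^{-c_1S'}).\tag{23}$$
Take $S'=\min\{B,c_1^{-1}\log(1/\eta)\}$. Then $\Lambda\le S'\le\Lambda/c_1$ and $\eta S'\le\Lambda e^{-\Lambda}/c_1$. Equations (21) and (23) give positive constants $c_2,C_2$ with
$$f^*\le\beta(B)(1+C_2e^{-c_2\Lambda}).\tag{24}$$

*Step 2: the upper bound on spending.* Suppose $S>S'$. Then $S'<B$, so $e^{-c_1S'}=\eta$. The optimal design has $I_M(\ell_u)\le B-\eta S$. The chain bound and Equation (23) give
$$\beta(B-\eta S)\le f^*\le\beta(B-\eta S')(1+3\eta).$$
By Equation (21), $\varepsilon^2\eta(S-S')/4\le3\eta$. In all cases, therefore, $S\le\Lambda/c_1+12/\varepsilon^2$.

*Step 3: the lower bound on spending.* If $S\ge B/(3\Gamma_0)$, there is nothing to prove. Otherwise put $z=\varepsilon\sqrt B$, and take the $N$-point chain with weights $w$ maximizing $\alpha_N(z)$. Let its last point be $(\theta_N,\delta_N)$. Append the admissible point $(\theta_N+2\varepsilon,\delta_N)$ with weight $\omega^2w_N$, where
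$$\omega=(w_N/2)^2e^{-2\varepsilon^2\Gamma_0S}.$$
Lemma 9 bounds $w_N$ away from zero, so $|\log\omega|\le\frac23\varepsilon^2B+O(1)\le z^2$.

The original links contribute at least $\beta(B)$, since $I_M(\ell_u)\le B$. The new link has direction $\ell=0$, and $I_M(0)\le B+\Gamma_0S$. Put $z'^2=z^2+\varepsilon^2\Gamma_0S$. By Lemma 7 and Equations (13) and (10), the new link contributes at least
$$2w_N\omega\,\bar\Phi(z')\,e^{-(\log\omega)^2/(2z'^2)}\ge2w_N\omega^{3/2}e^{-\varepsilon^2\Gamma_0S}\,\bar\Phi(z)=4\omega^2\bar\Phi(z)\ge2\omega^2\beta(B).$$
The total weight is at most $1+\omega^2$. Normalizing gives
$$f^*\ge\beta(B)\,\frac{1+2\omega^2}{1+\omega^2}\ge\beta(B)(1+\omega^2/2).$$
Comparison with Equation (24) yields $\omega^2\le2C_2e^{-c_2\Lambda}$. Hence $4\varepsilon^2\Gamma_0S\ge c_2\Lambda-O(1)$, which completes the proof of Theorem 5. ∎
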